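# FedSSO Revisited: A Counterexample and a Short O(1/k) Proof for a Repaired Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Ma et al. (2022), which asserts an $O(1/k)$ rate for the federated quasi-Newton method FedSSO. The theorem cannot be proved as printed: on a one-dimensional least-squares problem satisfying all its hypotheses, the expected error does not tend to zero. We prove the rate for a repaired method, with rescaled step sizes, in which the server checks the spectrum of its BFGS matrix and applies that matrix one round later. The assumptions are the original ones: smooth, strongly convex clients with unbiased gradients of bounded variance. The proof consists of one lemma, one completed square and an induction. Neither repair suffices alone.

## 1 Introduction

In federated learning (FL), clients train a common model by running local gradient steps and reporting the results to a server. FedSSO (Ma et al. 2022) treats the averaged client displacement as a gradient and applies a BFGS step to it. Curvature information is thus used at the communication cost of FedAvg.

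The main guarantee for FedSSO is Theorem 2.1 of that paper, a bound $\mathbb E f(x_k)-f^*\le \nu/(k+\gamma)$ for strongly convex objectives. Its argument passes through an auxiliary "Lighthouse" point, virtual averaged iterates, several inner-product estimates and a trace–determinant bound. The rate is repeated in a later survey (arXiv:2505.23588), and we know of no other proof or correction.

Our aim is a simpler proof. **The printed statement is false, so the statement proved here is a corrected one.** It keeps the assumptions on the problem, the last-iterate rate and the form of the bound. It changes the server step and the constants.

The contributions are the following:

- We give a short proof of the $O(1/k)$ rate for strongly convex FedSSO with a spectral check, a one-round delay and rescaled step sizes. It uses no lemma of Ma et al. and no bounded-gradient assumption.
- With the check but without the delay, the same proof gives the rate up to an additive term proportional to the gradient variance.
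- We give counterexamples to the printed theorem and to its positive-definiteness lemma. They also show that neither repair can simply be omitted.

## 2 Related Work

### 2.1 Federated learning with Non-IID data

Li et al. (2020) prove an $O(1/k)$ rate for strongly convex FedAvg when the stochastic gradients have bounded second moments. We use their measure of heterogeneity. Our closing induction is the standard one, found there, in Bottou, Curtis and Nocedal (2018), and in Ma et al. Karimireddy et al. (2020) bound client drift with separate local and global step sizes.

### 2.2 First-order methods with biased gradients

Ajalloeian and Stich (2020) analyze biased SGD by splitting a step into descent, bias and variance. Our descent estimate is a preconditioned variant of theirs. Comparing trajectories through nonexpansiveness is familiar from Hardt, Recht and Singer (2016). Glasgow, Yuan and Ma (2022) and Wang et al. (2022) compare local SGD with its noiseless trajectory.

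A preconditioner that depends on the current sample is known to bias the step. Reddi, Kale and Kumar (2018) show that Adam can fail to converge. Li and Orabona (2019) exhibit the bias for AdaGrad and remove it by a delay. Jiang and Xiao (2026) prove convergence to a neighborhood for methods with estimated second moments.

### 2.3 Stochastic second-order methods

The closest analysis is that of Wang, Ma, Goldfarb and Liu (2017), for a single machine with unbiased gradients. Their conditions AS.3 and AS.4 require the preconditioner to have bounded spectrum and to depend only on earlier samples. Our two repairs enforce exactly these conditions.

The tools are therefore known. What is added here is their combination into a short proof for FedSSO, together with the counterexamples.

## 3 Preliminaries

### 3.1 Problem Statement

The objective is $f=\sum_{i=1}^N p_if_i$ on $\mathbb R^d$, where $p_i\ge0$ and $\sum_i p_i=1$. Let $x^*$ be its minimizer, let $f^*=f(x^*)$, and put
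$$D=f^*-\sum_i p_i\min f_i\ \ge 0 .$$
For strongly convex clients $D$ is automatically finite.

The initial model $x_1$ and all step sizes are deterministic. In round $k$, client $i$ starts at $x^{(i)}_{k,0}=x_k$ and takes $\tau$ steps, each with a fresh sample $\zeta$:
$$x^{(i)}_{k,j+1}=x^{(i)}_{k,j}-\alpha_k\nabla f_i(x^{(i)}_{k,j},\zeta).\tag{1}$$
The server then computes
$$g_k=\frac{x_k-\sum_i p_ix^{(i)}_{k,\tau}}{\tau\alpha_k},\qquad x_{k+1}=x_k-\eta_kP_kg_k.\tag{2}$$

### 3.2 BFGS Algorithm

Original FedSSO takes $P_k=B_k^{-1}$, with $B_k$ defined as follows. Fix $0<\lambda<\Lambda$ and a restart period $R$, and write $M=(\lambda+\Lambda)/2$. Set $B_0=B_1=I$, as round one has no secant pair, and set $B_k=I$ whenever $R\mid k$. In the other rounds, with $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$,
$$B_k=B_{k-1}-\frac{B_{k-1}ss^{\mathrm T}B_{k-1}}{s^{\mathrm T}B_{k-1}s}+c\,\frac{yy^{\mathrm T}}{\|y\|^2}.\tag{3}$$
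Here $c=\|y\|^2/y^{\mathrm T}s$ if this ratio lies in $(\lambda,\Lambda)$, and $c=M$ otherwise.

The cases $s=0$ and $y=0$ are unspecified in the original. We set $B_k=I$ in those cases. Keeping $B_{k-1}$ instead would change none of our results.

## 4 Methodology

### 4.1 Inspiration

The vector $g_k$ need not be represented as a gradient at some auxiliary point. It is enough to regard it as an estimate of $\nabla f(x_k)$ with small bias and bounded variance. For these properties to survive multiplication by $P_k$, we want that matrix to be well conditioned and fixed before the samples of round $k$ are drawn.

### 4.2 Optimization using the BFGS algorithm

Fix $0<\underline\kappa\le1\le\bar\kappa$.

**Algorithm 1** (repaired FedSSO, round $k$).

1. The clients run (1), and the server forms $g_k$.
2. The server computes $B_k$ as in Section 3.2.
3. **Spectral check.** If $B_k$ has an eigenvalue outside $[1/\bar\kappa,1/\underline\kappa]$, the server resets $B_k=I$.
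4. **Delay.** The server takes the step (2) with $P_k=B_{k-1}^{-1}$.

"Without the delay" means that step 4 uses $P_k=B_k^{-1}$. In both versions $P_k$ is symmetric, and the check gives
$$\underline\kappa I\preceq P_k\preceq\bar\kappa I.\tag{4}$$
Client computation and communication are unchanged.

## 5 Theoretical Analysis

The following are Assumptions 2.1–2.3 of Ma et al. Each is required for all $i$, $x$ and $z$.

**Assumption 1** [Smoothness]. $f_i(z)\le f_i(x)+\nabla f_i(x)^{\mathrm T}(z-x)+\frac L2\|z-x\|^2$.

**Assumption 2** [Noise]. Conditionally on the past, $\nabla f_i(x,\zeta)-\nabla f_i(x)$ has mean zero and expected squared norm at most $\sigma^2$.

**Assumption 3** [Strong convexity]. $f_i(z)\ge f_i(x)+\nabla f_i(x)^{\mathrm T}(z-x)+\frac\mu2\|z-x\|^2$, where $\mu>0$.

**The printed claim.** Lemma 2.3 of Ma et al. asserts that original FedSSO satisfies (4) for some constants. Their Theorem 2.1 takes
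$$\beta=\frac2\mu,\quad \gamma=\max\Big\{\frac{2\underline\kappa\mu}{NL},\frac{2L}\mu\Big\},\quad \eta_k=\frac{\beta}{k+\gamma},\quad \alpha_k=\frac{L\bar\kappa^2}{\mu\tau\underline\kappa}\eta_k .$$
It asserts that $\mathbb Ef(x_k)-f^*\le\nu_0/(k+\gamma)$, where
$$\nu_0=\max\Big\{\beta^2\Gamma,\ (\gamma+1)\frac\mu2\|x_1-x^*\|^2\Big\},\qquad \Gamma=\frac{L^2\bar\kappa^2\sigma^2}{2\mu\tau}.$$

We keep this $\Gamma$. Let $\mathbb E_k$ denote expectation given all samples drawn before round $k$.

**Lemma 1** [Variance and bias]. *Under Assumptions 1–3, if $0<\alpha_k\le2/L$, then $w_k=\mathbb E_kg_k$ satisfies*
$$\mathbb E_k\|g_k-w_k\|^2\le\frac{\sigma^2}\tau,$$
$$\|w_k-\nabla f(x_k)\|^2\le2(L\tau\alpha_k)^2\Big(2L\big(f(x_k)-f^*+D\big)+\frac{\sigma^2}\tau\Big).$$

**Theorem 1** [Global convergence, corrected]. *Suppose Assumptions 1–3 hold. Fix $\varepsilon\in(0,1]$ and choose*
$$\beta=\frac2{\mu\underline\kappa},\quad\gamma\ge3L\bar\kappa\beta,\quad\eta_k=\frac\beta{k+\gamma},\quad 0<\alpha_k\le\frac1{L\tau}\sqrt{\frac{\varepsilon}{6(k+\gamma)}}.$$
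*Put*
$$\nu=\max\Big\{\frac\mu L\beta^2\Gamma+\varepsilon L\bar\kappa\beta D,\ \ (\gamma+1)\big(f(x_1)-f^*\big)\Big\}.$$

*(a) For every $k\ge1$, Algorithm 1 satisfies*
$$\mathbb Ef(x_k)-f^*\le\frac\nu{k+\gamma}.$$

*(b) With the check but without the delay, the same bound holds with $3\bar\kappa\beta\sigma^2/(5\tau)$ added to the right side.*

**Remark 1** [The original local steps]. Put $\rho=L\bar\kappa/(\mu\underline\kappa)$. With our $\beta$, the printed relation between $\alpha_k$ and $\eta_k$ gives $L\tau\alpha_k=2\rho^2/(k+\gamma)$. Theorem 1 therefore covers it when $\gamma\ge24\rho^4/\varepsilon$. For any other $\gamma>0$, including the printed one, start the induction in the proof at a round $k_0$ with $k_0+\gamma\ge24\rho^4/\varepsilon$. Both bounds then hold for $k\ge k_0$, with the finite number $(k_0+\gamma)(\mathbb Ef(x_{k_0})-f^*)$ as the second entry of $\nu$.

**Theorem 2** [Failure of the printed claim]. *Fix $0<\lambda<\Lambda$. There are quadratic problems satisfying Assumptions 1–3, with $N=\tau=1$, for which the following hold.*

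*(a) Here $d=1$ and $R\ge2$. Original FedSSO satisfies (4) for suitable constants. Nevertheless $\mathbb Ef(x_k)-f^*\not\to0$ for every $x_1$, all $\alpha_k>0$, and every positive nonincreasing sequence $\eta_k$ with $\sum_k\eta_k=\infty$.*

*(b) Here $d=2$ and $R\ge3$, and the step sizes are any positive numbers. Without the check, $\mathbb E\|B_2^{-1}\|^2=\infty$. With the delay but without the check, $\mathbb Ef(x_4)=\infty$.*

Part (a) refutes the printed theorem even if $\nu_0$ is replaced by any finite constant. Part (b) refutes Lemma 2.3 of Ma et al.

**Remark 2.** In dimension one the check never acts if $\underline\kappa\le\min\{1,1/\Lambda\}$ and $\bar\kappa\ge\max\{1,1/\lambda\}$. Theorem 1(b) then applies to original FedSSO, and Theorem 2(a) shows that its additive term cannot be dropped. Appendix C.3 shows that $\beta$ and both entries of $\nu_0$ also have to change. We do not claim that our constants, including the condition on $\gamma$, are optimal.

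## 6 Conclusion

FedSSO as published can fail to converge in expected objective value under its stated assumptions. After a spectral check, a one-round delay and a rescaling of the steps, the strongly convex $O(1/k)$ rate follows from a single bias–variance estimate. The separate nonconvex theorem and the experiments of Ma et al. are not examined here.

# Appendices

## A Function Properties

Assumption 3 also holds for $f$. Minimizing both sides over $z$ in that inequality, and in Assumption 1 for each $f_i$, gives
$$\|\nabla f(x)\|^2\ge2\mu\big(f(x)-f^*\big),\qquad\sum_ip_i\|\nabla f_i(x)\|^2\le2L\big(f(x)-f^*+D\big).\tag{5}$$

The only result we quote is cocoercivity (Nesterov 2004, Theorem 2.1.5). A convex function satisfying Assumption 1 obeys
$$\|\nabla f_i(x)-\nabla f_i(z)\|^2\le L\big(\nabla f_i(x)-\nabla f_i(z)\big)^{\mathrm T}(x-z).$$
Hence $\nabla f_i$ is $L$-Lipschitz. Expanding the square shows that $x\mapsto x-\alpha\nabla f_i(x)$ is nonexpansive for $0\le\alpha\le2/L$.

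Lipschitz gradients, Assumption 2 and (4) imply inductively that all iterates have finite second moments. Every expectation in Appendix B is therefore finite.

## B Convergence Analysis

**Difficulty Analysis.** The original argument uses $\nabla f(x_k)^{\mathrm T}P_kg_k\ge\underline\kappa\,\nabla f(x_k)^{\mathrm T}g_k$. This does not follow from (4), because the two vectors differ. We complete a square first, so that (4) is applied only to quadratic forms.

### B.1 Proof of Lemma 1

Fix a client $i$ and abbreviate $\alpha=\alpha_k$, $X_j=x^{(i)}_{k,j}$ and $T(x)=x-\alpha\nabla f_i(x)$. Let $z_j=T^j(x_k)$ be the noiseless trajectory. The noise is conditionally centered and $T$ is nonexpansive, so
$$\mathbb E_k\|X_{j+1}-z_{j+1}\|^2\le\mathbb E_k\|X_j-z_j\|^2+\alpha^2\sigma^2,$$
$$\|z_{j+1}-z_j\|\le\|z_1-z_0\|=\alpha\|\nabla f_i(x_k)\|.$$
Summing gives, for $j\le\tau$,
$$\mathbb E_k\|X_j-z_j\|^2\le\tau\alpha^2\sigma^2,\qquad\|z_j-x_k\|\le\tau\alpha\|\nabla f_i(x_k)\|.\tag{6}$$

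By (2), (6) and Jensen's inequality over the clients, the mean squared distance from $g_k$ to its noiseless counterpart is at most $\sigma^2/\tau$. That counterpart is determined by $x_k$, and the mean minimizes mean squared distance. This proves the variance bound.

Next, $w_k=\frac1\tau\sum_ip_i\sum_{j<\tau}\mathbb E_k\nabla f_i(x^{(i)}_{k,j})$. The Lipschitz property and (6) give
$$\|w_k-\nabla f(x_k)\|\le L\tau\alpha\sum_ip_i\Big(\|\nabla f_i(x_k)\|+\frac\sigma{\sqrt\tau}\Big).$$
Squaring, and using Jensen's inequality, $(a+b)^2\le2a^2+2b^2$ and (5), proves the bias bound. ∎

### B.2 Proof of Theorem 1

Write $t=k+\gamma$, $\eta=\beta/t$, $P=P_k$, $u=\nabla f(x_k)$ and $\|v\|_P^2=v^{\mathrm T}Pv$. Put
$$\delta_k=\mathbb Ef(x_k)-f^*,\qquad V=\frac\mu L\beta^2\Gamma=\frac{L\bar\kappa^2\beta^2\sigma^2}{2\tau}.$$
The parameter choices give $L\bar\kappa\eta\le\frac13$, $L\bar\kappa\beta\ge2$ and $t\ge7$.

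**The square.** By smoothness, $f(x_{k+1})\le f(x_k)+Q(g_k)$, where
$$Q(v)=-\eta\,u^{\mathrm T}Pv+\tfrac12L\eta^2\|Pv\|^2 .$$
Since $\|Pv\|^2\le\bar\kappa\|v\|_P^2$, every vector $v$ satisfies
$$\begin{aligned}Q(v)&\le\eta\big(-u^{\mathrm T}Pv+\tfrac16\|v\|_P^2\big)\\&=\eta\big(-\tfrac34\|u\|_P^2+\tfrac32\|v-u\|_P^2-\tfrac1{12}\|3u-4v\|_P^2\big)\\&\le-\tfrac3t\big(f(x_k)-f^*\big)+\tfrac32\bar\kappa\eta\|v-u\|^2.\end{aligned}\tag{7}$$
The last line uses (4), (5) and $\mu\underline\kappa\eta=2/t$.

**One round.** In case (a), $P$ is determined before round $k$. Lemma 1 then gives
$$\mathbb E_kQ(g_k)=Q(w_k)+\tfrac12L\eta^2\,\mathbb E_k\|P(g_k-w_k)\|^2\le Q(w_k)+V/t^2,$$
and we apply (7) with $v=w_k$. In case (b), we apply (7) with $v=g_k$ and use $\mathbb E_k\|g_k-u\|^2\le\|w_k-u\|^2+\sigma^2/\tau$. In both cases,
$$\delta_{k+1}\le\Big(1-\frac3t\Big)\delta_k+\frac32\bar\kappa\eta\,\mathbb E\|w_k-u\|^2+r_k,$$
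where $r_k=V/t^2$ in (a) and $r_k=3\bar\kappa\beta\sigma^2/(2\tau t)$ in (b).

By Lemma 1 and $(L\tau\alpha_k)^2\le\varepsilon/(6t)$, the middle term is at most
$$\frac{\varepsilon\bar\kappa\eta}{2t}\Big(2L\delta_k+2LD+\frac{\sigma^2}\tau\Big)\le\frac{\delta_k}{2t}+\frac{\varepsilon L\bar\kappa\beta D+V/2}{t^2}.$$
Set $e_k=\delta_k$ in (a), and $e_k=\delta_k-3\bar\kappa\beta\sigma^2/(5\tau)$ in (b). Since $\nu\ge V+\varepsilon L\bar\kappa\beta D$, both cases yield
$$e_{k+1}\le\Big(1-\frac5{2t}\Big)e_k+\frac{3\nu}{2t^2}.$$

**Induction.** The definition of $\nu$ gives $e_1\le\nu/(1+\gamma)$. If $e_k\le\nu/t$, then
$$e_{k+1}\le\frac{\nu(t-1)}{t^2}\le\frac\nu{t+1}.\qquad∎$$

## C Counterexample Analysis

### C.1 Proof of Theorem 2(a)

Choose $\mu\in(\lambda,M)$ and the loss $\frac\mu2(x-\zeta)^2$. Draw the samples $\zeta_k$ independently and uniformly from the three data points $-1,-1,2$. Then
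$$f(x)-f^*=\tfrac\mu2x^2,\qquad g_k=\mu(x_k-\zeta_k),$$
and the assumptions hold with $L=\mu$ and $\sigma^2=2\mu^2$. In dimension one, (3) reduces to $B_k=c$. Thus $B_k\in\{1\}\cup(\lambda,\Lambda)$ in every round, and (4) holds.

Suppose that $\mathbb Ex_k^2\to0$. Then the event
$$A_k=\Big\{|x_{k-1}|,\,|x_k|<\frac\mu{\Lambda+\mu}\Big\}$$
has probability tending to one. On $A_k$ we have $g_{k-1}\ne0$, because $|\zeta_{k-1}|\ge1$, and so $s\neq0$. If also $R\nmid k$, there are two cases.

- If $\zeta_k=\zeta_{k-1}$, then $y/s=\mu$, so $B_k=\mu$.
- Otherwise $|y/s|\ge3\mu/|s|-\mu>\Lambda$, so $B_k=M$.

Therefore, on $A_k$ and for $R\nmid k$,
$$P_k=\frac1M+\Big(\frac1\mu-\frac1M\Big)\mathbf 1\{\zeta_k=\zeta_{k-1}\}.$$
Now $\mathbb E\zeta_k=0$, whereas $\mathbb E[\zeta_k\mathbf 1\{\zeta_k=\zeta_{k-1}\}]=\frac29-\frac49=-\frac29$. Moreover $P_k$ and $\zeta_k$ are bounded, $\mathbb E|x_k|\to0$, and $P_k=1$ when $R\mid k$. Consequently
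$$\mathbb Ex_{k+1}-\mathbb Ex_k=-\eta_k\,\mathbb E[P_kg_k]=-\eta_k\big(\theta\,\mathbf 1\{R\nmid k\}+o(1)\big),$$
where $\theta=\frac29(1-\mu/M)>0$.

Each multiple of $R$ is preceded by a nonmultiple whose step is at least as large. The nonmultiples therefore carry at least half of every partial sum of $\sum_k\eta_k=\infty$. It follows that $\mathbb Ex_k\to-\infty$, which contradicts $\mathbb Ex_k^2\to0$. ∎

### C.2 Proof of Theorem 2(b)

Take $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$ and $g_k=x_k+\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors. Condition on round one, which is the same with or without the delay.

Almost surely $s=x_2-x_1\ne0$, and $y=s+\xi_2-\xi_1$ is a nondegenerate Gaussian vector. Its angle $\phi$ with $s$ thus has a positive continuous density on the circle. When $\cos\phi<0$ we have $c=M$, and
$$B_2=I-\frac{ss^{\mathrm T}}{\|s\|^2}+M\frac{yy^{\mathrm T}}{\|y\|^2},\qquad\frac{s^{\mathrm T}B_2s}{\|s\|^2}=M\cos^2\phi .$$
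This matrix is positive definite, and $\|B_2^{-1}\|\ge1/(M\cos^2\phi)$. Since $\cos^{-4}\phi$ is not integrable on $(\pi/2,\pi)$, we get $\mathbb E\|B_2^{-1}\|^2=\infty$.

With the delay, $x_4=x_3-\eta_3B_2^{-1}(x_3+\xi_3)$, and $\xi_3$ is independent of $(x_3,B_2)$. Hence
$$\mathbb E\|x_4\|^2\ge\eta_3^2\,\mathbb E\|B_2^{-1}\|^2=\infty.\qquad∎$$

The original proof of Lemma 2.3 misses this because it uses $\|y\|^2\|s\|^2=(y^{\mathrm T}s)^2$, which holds only for parallel vectors.

### C.3 The constants

The following examples have $\sigma=0$ and apply with or without the delay.

**Initial term.** Let $f(a,b)=\frac12(\mu a^2+Lb^2)$ with $L>\mu$, and let $x_1=(0,1)$. At $k=1$ the printed bound reads $L/2\le\mu/2$, which is false.

**Heterogeneity.** Let $f_1=\frac12(x-2)^2$ and $f_2=(x+1)^2$, with equal weights, $\tau=2$ and $x_1=x^*=0$. Then $\nu_0=0$. However $g_1=-\alpha_1/2$, so $f(x_2)>f^*$.

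**Global step.** Let $N=\tau=1$, $f=5x^2$ and $x_1\ne0$. Use the experimental values of Ma et al., $\lambda=10^{-4}$, $\Lambda=9999$ and $R=200$, and take $\underline\kappa\le1/10$ so that the check never acts. The printed $\beta=2/\mu$ gives
$$x_{k+1}=\Big(1-\frac{2P_k}{k+\gamma}\Big)x_k,\qquad\gamma\ge2 .$$
Here $B_k=10$, except initially and at restarts, where $B_k=1$. All factors are positive, and $P_k$ is eventually periodic with mean $0.1045$. Taking logarithms gives $f(x_k)=\Theta(k^{-0.418})$, which is not $O(1/k)$.
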